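\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\M}[1]{\mathcal{M}_{#1}}
\newcommand{\St}[1]{\mathcal{S}_{#1}}
\newcommand{\CC}[1]{\mathbb{C}^{#1}}
\newcommand{\env}{\operatorname{env}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\pr}[1]{\kb{#1}{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
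\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[An exact criterion for positive quantum capacity]{An exact criterion for positive quantum capacity of channels with a coherent kernel or a small environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Singh and Datta showed that a quantum channel has positive quantum capacity if a perturbation of a pure input puts more weight on the kernel of the receiver's state than on the kernel of the environment's state. We replace this sufficient condition by a necessary and sufficient one. We assume only that the perturbation creates some coherence between the receiver's kernel and its orthogonal complement. The quantum capacity is then positive if and only if the private capacity is positive, and this happens if and only if, for one use of the channel with a reference system, some pair of inputs has larger relative entropy at the receiver than at the environment. The same equivalence holds for every channel whose environment is no larger than its input or no larger than its output, and hence for the complement of every channel from a qudit to a qudit. We use it to determine which generalized Pauli channels have positive complementary capacity, and which flagged mixtures of amplitude damping channels with transmissivities in $(0,1)$ have positive capacity. Under the original hypothesis of Singh and Datta, we also prove an explicit lower bound on the capacity. It is polynomial in the difference of the two kernel weights as long as two further parameters stay bounded away from zero.
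\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The quantum capacity of a channel $\Phi$ is the best rate at which many independent uses of $\Phi$ can carry qubits with vanishing error. If $\Phi_c$ is a complementary channel, the coding theorem \cite{Lloyd,Devetak} gives
\begin{equation}
\cQ(\Phi)=\lim_{n\to\infty}\frac{\cQ^{(1)}(\Phi^{\otimes n})}{n},\qquad
\cQ^{(1)}(\Phi)=\max_\rho I_c(\rho;\Phi),\qquad I_c(\rho;\Phi)=S[\Phi(\rho)]-S[\Phi_c(\rho)].
\end{equation}
No fixed $n$ suffices to tell whether this limit is zero \cite{Cubitt15}. One therefore looks for conditions on a single use of the channel that settle the question.

Singh and Datta \cite{SD} gave such a condition, closely related to the log-singularity method of Siddhu \cite{Siddhu}. For a pure input $\ket\psi$, let $K_\psi$ and $K^c_\psi$ project onto the kernels of $\Phi(\pr\psi)$ and $\Phi_c(\pr\psi)$. Their main theorem says that $\cQ(\Phi)\geq\cQ^{(1)}(\Phi)>0$ whenever some state $\sigma$ satisfies
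\begin{equation}\label{eq:SD}
\Tr(K_\psi\Phi(\sigma))>\Tr(K^c_\psi\Phi_c(\sigma)).
\end{equation}
They later applied this to random channels \cite{SD2}, and Wu, Ma and Fullwood \cite{WMF} developed further perturbative tests. Ahmed et al.\ \cite{Gaussianland} recently obtained a strong sufficient condition for qubit channels from a Gaussian limit of many uses. It is exact for generalized amplitude damping and for independent bit and phase flips. Exact answers are also known for other particular families, such as convolution channels with pure environments \cite{convolution} and certain erasure channels with a measurement record \cite{Jian}.

On the other side of the question, the capacity vanishes if $\Phi_c$ is \emph{completely less noisy} than $\Phi$ \cite{Watanabe,HRF}. This means that the environment distinguishes any two inputs at least as well as the receiver does, in relative entropy, even when both hold a reference system. Zhu and Wang \cite{ZW} used this order to find a channel of zero capacity that is neither PPT nor anti-degradable. Failure of the order is known to be useful in the presence of a \emph{second} channel. Hirche \cite{Hirche} showed that it allows private communication with the help of a $50\%$ erasure channel, and Iyer et al.\ \cite{Iyer} related assistance by symmetric channels to Fisher informations. Without assistance, failure of the order does not in general imply positive capacity \cite{SY,ZW2,UHE}.

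Our main result is that it does so on a large class of channels, which includes every channel for which the test \eqref{eq:SD} succeeds on some tensor power. We state it here and again as Theorem~\ref{theorem:main}. The private capacity is denoted by $\cP$, the relative entropy by $D$, and the minimal output and environment dimensions by $d^*_{\out}$ and $d^*_{\env}$.

\begin{theorem}
Let $\Phi$ be a channel with input dimension $d$. Suppose that $K_\psi\Phi(\kb\varphi\psi)\neq0$ for some unit vectors $\ket\psi,\ket\varphi$, or that $d^*_{\env}(\Phi)\leq\max\{d,d^*_{\out}(\Phi)\}$. Then the following are equivalent:
\begin{itemize}
\item $\cQ(\Phi)>0$.
\item $\cP(\Phi)>0$.
\item For some $r\in\mathbb N$ and some states $\rho,\sigma$ on $\CC r\otimes\CC d$,
\[
D\big((\mathrm{id}_r\otimes\Phi)(\rho)\,\|\,(\mathrm{id}_r\otimes\Phi)(\sigma)\big)>D\big((\mathrm{id}_r\otimes\Phi_c)(\rho)\,\|\,(\mathrm{id}_r\otimes\Phi_c)(\sigma)\big).
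\]
\end{itemize}
\end{theorem}

The first hypothesis involves no comparison with the environment. One non-zero matrix element is enough, however small it is. We show that this matrix element lets $\Phi$ simulate erasure channels of every dimension with a fixed success probability, so that the channel provides its own assistance. The success probability may be tiny, and a second step amplifies any advantage in relative entropy until it outweighs the loss.

The theorem and the ideas behind it have the following consequences.
\begin{itemize}
\item For the channels above, the test \eqref{eq:SD} still implies $\cQ(\Phi)>0$ when $\pr\psi$ is replaced by a mixed state, which may be entangled with a reference; see Corollary~\ref{cor:mixed}.
\item The dimension tests of \cite{SD,Siddhu} need $d^*_{\env}<d^*_{\out}$ and a pure input with an output of maximal rank. Our criterion is exact without the rank assumption, at equal dimensions, and for almost every channel with $d_{\env}\leq d+d_{\out}-2$; see Proposition~\ref{prop:dim}.
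\item A generalized Pauli channel has positive complementary capacity exactly when its error distribution contains three points with non-zero determinant modulo $d$; see Theorem~\ref{theorem:pauli}. The condition in \cite{SD} needs $d+1$ points.
\item A conjugate diagonal unitary covariant channel in which every level survives with positive probability has zero complementary capacity exactly when it is degradable, and we list these channels; see Theorem~\ref{theorem:CDUC}.
\item We find the region of positive capacity for flagged mixtures of amplitude damping channels with transmissivities in $(0,1)$. It contains channels with $\cQ^{(1)}=0$; see Section~\ref{sec:AD}.
\item Every more capable channel from a qudit to a qudit of the same dimension has $\cQ=\cQ^{(1)}$; see Theorem~\ref{theorem:capable}.
\end{itemize}

Singh and Datta also asked whether their test can be made to give useful rates. Theorem~\ref{theorem:rate} gives an explicit rate for every channel that satisfies \eqref{eq:SD}.

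Our criterion concerns $\cQ$, and it would be false for $\cQ^{(1)}$. We give no bound on the reference dimension $r$ and do not claim a decision procedure. Channels of full Choi rank, such as the depolarizing channel at intermediate noise, are outside our hypotheses when $d,d_{\out}\geq 2$, although their complements are covered.

\section{Prerequisites}\label{sec:prereq}

We use the notation of \cite{SD}. The $d\times d$ complex matrices are denoted by $\M d$ and the states among them by $\St d$. Entropies are in bits unless stated otherwise. An isometry $V:\CC d\to\CC{d_{\out}}\otimes\CC{d_{\env}}$ defines the complementary channels
\[
\Phi(X)=\Tr_{\env}(VXV^\dagger),\qquad \Phi_c(X)=\Tr_{\out}(VXV^\dagger).
\]
The minimal dimensions are $d^*_{\out}(\Phi)=\operatorname{rank}\Phi(\iden)$ and $d^*_{\env}(\Phi)=\operatorname{rank}\Phi_c(\iden)$. Restricting the two outputs to these supports changes none of the quantities below, so we may assume $\Phi(\iden)>0$ and $\Phi_c(\iden)>0$ whenever convenient. We write $R_\psi=\iden-K_\psi$, $R^c_\psi=\iden-K^c_\psi$ and $\Phi^{[r]}=\mathrm{id}_r\otimes\Phi$. By the Schmidt decomposition, $\Phi(\pr\psi)$ and $\Phi_c(\pr\psi)$ have the same non-zero eigenvalues, and
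\begin{equation}\label{eq:kill}
(K_\psi\otimes\iden)V\ket\psi=(\iden\otimes K^c_\psi)V\ket\psi=0.
\end{equation}

For two equally likely inputs $\rho_0,\rho_1$ with average $\bar\rho$, let $\chi_{\out}$ and $\chi_{\env}$ be the Holevo informations at the receiver and at the environment. Then
\begin{equation}\label{eq:holevo}
\chi_{\out}-\chi_{\env}=I_c(\bar\rho;\Phi)-\tfrac12I_c(\rho_0;\Phi)-\tfrac12I_c(\rho_1;\Phi),
\end{equation}
which equals $I_c(\bar\rho;\Phi)$ when both inputs are pure.

We need the following facts from \cite{Devetak,CWY}. The private capacity $\cP(\Phi)$ is the regularized maximum of $\chi_{\out}-\chi_{\env}$ over all finite ensembles, and $\cQ(\Phi)\leq\cP(\Phi)$. If $\cP(\Phi)>0$, there are codes of positive rate whose decoding error and leakage to the environment both tend to zero. Keeping one bit of the message shows that for every $\epsilon>0$, some $\Phi^{\otimes m}$ has two equally likely inputs with
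\begin{equation}\label{eq:privatebit}
\chi_{\out}\geq1-\epsilon,\qquad\chi_{\env}\leq\epsilon.
\end{equation}
Also, $\cQ(\Phi^{\otimes m})=m\cQ(\Phi)$, and composing with an encoding or a decoding channel cannot increase $\cQ$.

The erasure channel on $\M L$ with success probability $\eta$ is $\cE_{\eta,L}(X)=\eta X\oplus(1-\eta)\Tr X$. Its complement is $\cE_{1-\eta,L}$. The relative entropy is $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$, with value $+\infty$ unless the support of $\sigma$ contains that of $\rho$.

\begin{definition}\label{def:dominated}
We call $\Phi$ \emph{dominated} if $\Phi_c$ is completely less noisy than $\Phi$, that is, if
\begin{equation}\label{eq:dominated}
D\big(\Phi^{[r]}(\rho)\|\Phi^{[r]}(\sigma)\big)\leq D\big(\Phi_c^{[r]}(\rho)\|\Phi_c^{[r]}(\sigma)\big)\qquad\text{for all }r\in\mathbb N,\ \rho,\sigma\in\St{rd}.
\end{equation}
\end{definition}

Anti-degradable channels are dominated, by data processing. They include all entanglement-breaking channels \cite{CRS}. The next lemma is standard \cite{HRF}.

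\begin{lemma}\label{lemma:order}
Tensor products of dominated channels are dominated, and a dominated channel has $\cP=\cQ=0$. If \eqref{eq:dominated} holds for all positive definite $\rho,\sigma$, then $\Phi$ is dominated.
\end{lemma}
\begin{proof}
For a tensor product, replace the factors by their complements one at a time, counting the other outputs as part of the reference. A Holevo information is an average of relative entropies, so $\chi_{\out}\leq\chi_{\env}$ for every ensemble and every tensor power of a dominated channel.

For the last claim, replace $\sigma$ by $(1-\epsilon)\sigma+\epsilon\iden/(rd)$. By operator monotonicity of the logarithm, each side of \eqref{eq:dominated} increases by at most $-\log(1-\epsilon)$. Together with lower semicontinuity, this shows that each side tends to its original value as $\epsilon\to0$. For fixed $\sigma>0$, both sides are continuous in $\rho$.
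\end{proof}

\section{Main results}\label{sec:main}

\begin{definition}
A channel $\Phi$ has a \emph{coherent kernel} if $K_\psi\Phi(\kb\varphi\psi)\neq0$ for some unit vectors $\ket\psi,\ket\varphi$. A channel $\Phi:\M d\to\M{d_{\out}}$ is \emph{admissible} if $\Phi^{\otimes n}$ has a coherent kernel for some $n\geq1$, or if $d^*_{\env}(\Phi)\leq\max\{d,d^*_{\out}(\Phi)\}$.
\end{definition}

Writing $V\ket\psi$ in its Schmidt bases shows that
\begin{equation}\label{eq:KR}
K_\psi\Phi(\kb\varphi\psi)\neq0\iff(K_\psi\otimes R^c_\psi)V\ket\varphi\neq0.
\end{equation}
So a coherent kernel means that, with positive probability, the receiver's kernel test excludes the input $\ket\psi$ while the environment's does not.

Suppose that $\Phi$ has a coherent kernel and is not dominated. We obtain positive capacity in three steps.
\begin{itemize}
\item Spread one copy of $\ket\varphi$ over many uses in a background of $\ket\psi$. This simulates $\cE_{\eta,L}$ to any accuracy, with an $\eta>0$ that does not depend on $L$ (Lemma~\ref{lemma:erasure}).
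\item Take many copies of a pair that violates \eqref{eq:dominated}, and send all the references, together with one control qubit, through a single erasure channel. For every $\eta>0$, a perturbation that is off-diagonal in the control qubit gives positive private information (Lemma~\ref{lemma:amplify}).
\item Encode a private bit, and send the system that purifies its two codewords through one more erasure channel. This gives positive coherent information (Lemma~\ref{lemma:shield}).
\end{itemize}
The details are in the Methods section~\ref{meth:main}. They lead to the following theorem.

\begin{theorem}\label{theorem:main}
For an admissible channel $\Phi$,
\[
\cQ(\Phi)>0\iff\cP(\Phi)>0\iff\Phi\text{ is not dominated}.
\]
\end{theorem}

The first part of the next proposition explains the dimension condition in the definition of admissibility. The second part shows that admissibility is typical over a wider range of dimensions.

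\begin{proposition}\label{prop:dim}
\leavevmode
\begin{itemize}
\item[(i)] If $d^*_{\env}(\Phi)\leq\max\{d,d^*_{\out}(\Phi)\}$, then $\Phi$ has a coherent kernel or is entanglement-breaking.
\item[(ii)] If $d\leq d_{\out}d_{\env}$ and $d_{\env}\leq d+d_{\out}-2$, then Haar-almost every isometry $V:\CC d\to\CC{d_{\out}}\otimes\CC{d_{\env}}$ defines an admissible channel.
\end{itemize}
\end{proposition}
\begin{proof}
See the Methods section~\ref{meth:dim}.
\end{proof}

Taking complements exchanges $d^*_{\out}$ and $d^*_{\env}$. Hence at least one of $\Phi$ and $\Phi_c$ is always admissible, and the complement of any channel $\M d\to\M d$ is admissible. For applications, the following form of the kernel test is convenient.

\begin{corollary}\label{cor:mixed}
Let $\Phi$ be admissible and let $\omega,\sigma\in\St{rd}$ be arbitrary states. Let $K_\omega$ and $K^c_\omega$ project onto the kernels of $\Phi^{[r]}(\omega)$ and $\Phi_c^{[r]}(\omega)$. Then $\cQ(\Phi)>0$ whenever
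\[
\Tr\big(K_\omega\Phi^{[r]}(\sigma)\big)>\Tr\big(K^c_\omega\Phi_c^{[r]}(\sigma)\big).
\]
\end{corollary}
\begin{proof}
Put $\omega_\epsilon=(1-\epsilon)\omega+\epsilon\iden/(rd)$. The matrix $\Phi^{[r]}(\iden)$ lies between two positive multiples of the identity, so operator monotonicity of the logarithm gives
\[
D\big(\Phi^{[r]}(\sigma)\|\Phi^{[r]}(\omega_\epsilon)\big)=\Tr\big(K_\omega\Phi^{[r]}(\sigma)\big)\log(1/\epsilon)+O(1).
\]
The same holds for $\Phi_c$. Thus \eqref{eq:dominated} fails for small $\epsilon$, and Theorem~\ref{theorem:main} applies.
\end{proof}

\begin{remark}\label{remark:SD}
Suppose that \eqref{eq:SD} holds. The Hermitian matrix $\Phi^*(K_\psi)-\Phi_c^*(K^c_\psi)$ then has a positive eigenvalue, and by \eqref{eq:kill} it annihilates $\ket\psi$. We may therefore take $\sigma=\pr\varphi$ with $\ket\varphi\perp\ket\psi$, without reducing the difference of the two sides. This difference equals
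\[
\|(K_\psi\otimes R^c_\psi)V\ket\varphi\|^2-\|(R_\psi\otimes K^c_\psi)V\ket\varphi\|^2 .
\]
By \eqref{eq:KR}, $\Phi$ has a coherent kernel. So the conclusion $\cQ(\Phi)>0$ of \cite{SD} is the case $r=1$, $\omega=\pr\psi$ of Corollary~\ref{cor:mixed}. If \eqref{eq:SD} holds only for some $\Phi^{\otimes n}$, then $\Phi$ is still admissible, and by Lemma~\ref{lemma:order} a single use already violates \eqref{eq:dominated}.
\end{remark}

\begin{remark}\label{remark:needed}
Neither equivalence in Theorem~\ref{theorem:main} holds for all channels. Some PPT channels have $\cQ=0<\cP$ \cite{HHHO,SY}. The transpose anti-degradable channels in \cite{ZW2,UHE} have $\cP=0$ but are activated by anti-degradable channels, so by Lemma~\ref{lemma:order} they are not dominated. The example in \cite{UHE} has $(d,d_{\out},d_{\env})=(4,4,6)$, which shows that the exceptional set in Proposition~\ref{prop:dim}(ii) can be non-empty.
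\end{remark}

We turn to rates. Given orthogonal unit vectors $\ket\psi,\ket\varphi$, let $s$ be the smallest non-zero eigenvalue of $\Phi(\pr\psi)$, and put
\[
a=\Tr\big(R^c_\psi\Phi_c(\pr\varphi)\big),\qquad b=\Tr\big(R_\psi\Phi(\pr\varphi)\big),\qquad c=\|(R_\psi\otimes R^c_\psi)V\ket\varphi\|^2 .
\]
Then $c\leq b$. By Remark~\ref{remark:SD}, condition \eqref{eq:SD} says that $\delta:=a-b$ is positive for some such pair.

\begin{theorem}\label{theorem:rate}
Let $\Phi$ be any channel. For every integer $k\geq1$,
\begin{equation}\label{eq:rate}
\cQ(\Phi)\geq\frac{s^k\,(a^k-b^k-c^k)^3}{68\,k}.
\end{equation}
In particular, if $\delta>0$, then
\begin{equation}\label{eq:rate2}
\cQ(\Phi)\geq\frac{(sa^3)^k\,\delta^3}{544\,k}\qquad\text{with}\qquad k=\left\lceil\frac{\ln(2/\delta)}{a-c}\right\rceil .
\end{equation}
\end{theorem}
\begin{proof}
See the Methods section~\ref{meth:rate}.
\end{proof}

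If $s$ and $a-c$ are bounded below, then $k=O(\ln(2/\delta))$, and \eqref{eq:rate2} is at least a constant times a fixed power of $\delta$. The constant and the power do not depend on the dimensions. The closest earlier result is due to Jian \cite{Jian}. For a family of qubit erasure channels with a measurement record, Jian showed that the capacity is of order $\delta^2$, while any fixed number of uses gives only $\exp(-\Theta(1/\delta))$. Our proof uses the same shared excitation as \cite{Jian}. The $k$-fold repetition suppresses the term $c$, and this makes the construction work for every channel that satisfies \eqref{eq:SD}.

\section{Applications}

\subsection{A commutator test for complementary channels}

For a channel from $\M d$ to itself, Corollary~\ref{cor:mixed} gives a test that depends only on the linear span of the Kraus operators.

\begin{theorem}\label{theorem:commutator}
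Let $\Psi:\M d\to\M d$ have Kraus operators $L_0,\dots,L_{k-1}$, with $L_0$ invertible. Put $M_h=L_hL_0^{-1}$, and let $\mathcal W\subseteq\CC d$ be the sum of the ranges of all the commutators $[M_g,M_h]$. If some $y\neq0$ satisfies $M_hy\in\mathcal W$ for every $h$, then $\cQ(\Psi_c)>0$. In particular, this holds if one of the commutators is invertible.
\end{theorem}
\begin{proof}
Take $\Psi_c(X)=\sum_{g,h}\Tr(L_gXL_h^\dagger)\kb gh$. It is admissible, and we apply Corollary~\ref{cor:mixed} to it with $r=k$. Let $\omega$ be maximally mixed on the subspace
\[
\mathcal N=\Big\{\sum\nolimits_h\ket h\otimes x_h:\ \sum\nolimits_hL_hx_h=0\Big\},
\]
which is non-zero because the hypothesis forces $k>1$. Let $\sigma$ be the pure state along $z=\ket0\otimes L_0^{-1}y$.

Put $\ket\Omega=\sum_h\ket h\ket h$. For any $x=\sum_h\ket h\otimes x_h$ we have $\bra\Omega\Psi_c^{[k]}(xx^\dagger)\ket\Omega=\|\sum_hL_hx_h\|^2$. Hence $\ket\Omega$ lies in the kernel of $\Psi_c^{[k]}(\omega)$, and $\Psi_c^{[k]}(\sigma)$ has positive weight on this kernel.

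It remains to show that $\Psi^{[k]}(\sigma)$ has no weight on the kernel of $\Psi^{[k]}(\omega)$. Let the row vector $w=\sum_h\bra h\otimes w_h$ annihilate $\Psi^{[k]}(\omega)$. For each $g$, the functional $x\mapsto\sum_hw_hL_gx_h$ vanishes on $\mathcal N$, so it equals $x\mapsto t_g\sum_hL_hx_h$ for some row vector $t_g$. Thus $w_hM_g=t_gM_h$ for all $g,h$. Taking $g=0$ gives $w_h=t_0M_h$, and taking $h=0$ gives $t_g=t_0M_g$. Therefore $t_0[M_h,M_g]=0$, so $t_0$ annihilates $\mathcal W$. It follows that $w(\iden\otimes L_g)z=t_0M_gy=0$ for every $g$, as required.
\end{proof}

\subsection{Generalized Pauli channels}

Let $X$ and $Z$ be the shift and clock matrices on $\CC d$, and put $U_{ij}=X^iZ^j$. For a probability distribution $P=(p_{ij})$ on $\mathbb Z_d^2$, let $\Phi_P(\rho)=\sum_{i,j}p_{ij}U_{ij}\rho U_{ij}^\dagger$. Leung and Watrous \cite{LW} showed that for $d=2$, three non-zero probabilities give positive complementary capacity. For general $d$, the condition in \cite{SD} requires at least $d+1$ of them, meeting every row or every column of $P$. The exact answer is as follows.

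\begin{theorem}\label{theorem:pauli}
The complement of $\Phi_P$ has positive quantum capacity if and only if the support of $P$ contains points $(i_0,j_0)$, $(i_1,j_1)$, $(i_2,j_2)$ with
\[
(i_1-i_0)(j_2-j_0)-(i_2-i_0)(j_1-j_0)\not\equiv0\pmod d.
\]
\end{theorem}
\begin{proof}
Take $L_0$ proportional to $U_{i_0j_0}$. The matrices $M_h$ are then non-zero multiples of $U_{i-i_0,j-j_0}$, with $(i,j)$ in the support. The displayed condition says that two of them do not commute. Their commutator is then a non-zero multiple of a unitary, and Theorem~\ref{theorem:commutator} applies. If the condition fails, the $M_h$ are commuting normal matrices. Then $\Phi_P$ is a unitary followed by a dephasing channel, whose complement is entanglement-breaking.
\end{proof}

\begin{corollary}
For $d\geq2$ and $k\geq3$, Haar-almost every isometry $\CC d\to\CC d\otimes\CC k$ defines a channel with positive complementary quantum capacity.
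\end{corollary}
\begin{proof}
The Kraus operators have the law of $G_h(\sum_gG_g^\dagger G_g)^{-1/2}$, where the $G_h$ are independent complex Gaussian matrices. Thus $M_h=G_hG_0^{-1}$, and $\det[M_1,M_2]$ is a rational function of the entries of $G_0,G_1,G_2$. It is non-zero at $(\iden,X,Z)$, and hence almost everywhere.
\end{proof}

For $k>d$, this is known even with $\cQ^{(1)}$ in place of $\cQ$ \cite{SD2}. The corollary adds the range $3\leq k\leq d$.

\subsection{Conjugate diagonal unitary covariant channels}

In the parametrization used in \cite{SD}, these channels are
\[
\Phi_{A,B}(X)=\sum_{i,j}A_{ij}X_{jj}\pr i+\sum_{i\neq j}B_{ij}X_{ij}\kb ij,
\]
where $A$ is column-stochastic, $B\geq0$, and $A$ and $B$ have the same diagonal. We draw an arrow $j\to i$ when $i\neq j$ and $A_{ij}>0$. Singh and Datta asked what happens when their rank condition for this family fails. The next theorem answers the question for the complementary capacity, when the diagonal is positive.

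\begin{theorem}\label{theorem:CDUC}
Suppose that $A_{jj}>0$ for all $j$. The complement of $\Phi_{A,B}$ has zero quantum capacity if and only if
\begin{itemize}
\item[(i)] no level has both an incoming and an outgoing arrow,
\item[(ii)] $|B_{ij}|^2=A_{ii}A_{jj}$ whenever $j\to i$, and
\item[(iii)] $A_{jj}\geq1/2$ for all $j$.
\end{itemize}
In that case $\Phi_{A,B}$ is degradable.
\end{theorem}
\begin{proof}
Write $B_{ij}=\sum_lb_i(l)\overline{b_j(l)}$. The vectors $b_j$ are non-zero, so after a common rotation we have $b_j(0)\neq0$ for all $j$. As Kraus operators take the matrices $\sum_jb_j(l)\pr j$, together with $\sqrt{A_{ij}}\kb ij$ for each arrow $j\to i$. Let $L_0$ be the diagonal one with $l=0$. The $M_h$ are then the diagonal matrices with entries $b_j(l)/b_j(0)$ and non-zero multiples of $\kb ij$ for the arrows. They commute exactly when (i) holds and $b_i$ is parallel to $b_j$ along every arrow, and the latter condition is (ii).

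Suppose that they do not commute. The range of each commutator is spanned by basis vectors at the heads of arrows, so $\mathcal W$ contains some $\ket i$ with an arrow $j\to i$. Each $M_h\ket i$ is a multiple of $\ket i$ or of some $\ket l$ with $i\to l$. In the second case, $\ket l$ lies in the range of $[\kb li,\kb ij]$. Theorem~\ref{theorem:commutator} applies with $y=\ket i$.

Suppose next that (i) holds and $A_{jj}<1/2$. Let $\omega$ be maximally mixed on the levels $i$ with $j\to i$, and let $\sigma=\pr j$. These levels have no outgoing arrows. Hence $\Phi_{A,B}(\omega)=\omega$, and the output of $\sigma$ has weight $A_{jj}$ on its kernel. At the environment, $\omega$ gives no weight to the labels of arrows, while $\sigma$ gives them weight $1-A_{jj}>A_{jj}$. Corollary~\ref{cor:mixed} applies to the complement.

Finally, assume (i)--(iii). Define a diagonal matrix $H\geq0$ by $H_{jj}=|b_j(0)|^2(2A_{jj}-1)/A_{jj}^2$. If $j\to i$, then $A_{ii}=1$ and $H_{ii}=|b_i(0)|^2=|b_j(0)|^2/A_{jj}$. It follows that $\sum_iA_{ij}H_{ii}=|b_j(0)|^2$ for every $j$. This says that $\Phi_{A,B}^*(H)=L_0^\dagger L_0$, or equivalently $\sum_hM_h^\dagger HM_h=\iden$. Hence $Y\mapsto\sum_{g,h}\Tr(HM_gYM_h^\dagger)\kb gh$ is a channel. It maps the output of $\Phi_{A,B}$ to that of its complement, because commutativity gives
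\[
\Tr\big(HM_g\Phi_{A,B}(X)M_h^\dagger\big)=\sum_f\Tr\big(M_f^\dagger HM_f\,L_gXL_h^\dagger\big)=\Tr(L_gXL_h^\dagger).\qedhere
\]
\end{proof}

For a multi-level amplitude damping channel, $B$ has rank one and (ii) is automatic. If no level decays with certainty, the complementary capacity is therefore positive exactly when two decays can occur in succession or some level decays with probability greater than $1/2$.

\subsection{Flagged mixtures of amplitude damping channels}\label{sec:AD}

Let $\cA_\lambda$ be the qubit channel with Kraus operators $\pr0+\sqrt\lambda\pr1$ and $\sqrt{1-\lambda}\kb01$. Its complement is $\cA_{1-\lambda}$. We consider
\[
\Phi=\bigoplus_{i=1}^Np_i\cA_{\lambda_i},\qquad\Phi_c=\bigoplus_{i=1}^Np_i\cA_{1-\lambda_i},
\]
with probabilities $p_i>0$ and transmissivities $0<\lambda_i<1$. Mixtures of two such channels were studied by Smith and Wu \cite{SW}. We write $\EE$ for the average over $i$.

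\begin{theorem}\label{theorem:AD}
We have $\cQ(\Phi)>0$ if and only if some $q\in(0,1)$ satisfies
\begin{equation}\label{eq:AD}
\EE\,\frac{\lambda}{1-q\lambda}>\EE\,\frac{1-\lambda}{1-q(1-\lambda)}.
\end{equation}
\end{theorem}
\begin{proof}
The vectors $\ket\psi=\ket0$ and $\ket\varphi=\ket1$ give a coherent kernel. For $\sigma=\diag(1-q,q)$ and $\rho=\sigma+\epsilon\diag(-1,1)$, the relative entropies at the receiver and at the environment equal $\epsilon^2/(2q\ln2)$ times the two sides of \eqref{eq:AD}, up to $O(\epsilon^3)$. So \eqref{eq:AD} implies $\cQ(\Phi)>0$ by Theorem~\ref{theorem:main}. In the Methods section~\ref{meth:AD}, we show that $\Phi$ is dominated otherwise.
\end{proof}

The following example shows that Theorem~\ref{theorem:main} detects capacity that is invisible to \eqref{eq:SD}, and to every other test based on the coherent information of one use.

\begin{proposition}\label{prop:example}
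The channel $\Phi=\frac1{10}\cA_{99/100}\oplus\frac9{10}\cA_{1/4}$ has $\cQ^{(1)}(\Phi)=0$ and $\cQ(\Phi)>0$.
\end{proposition}
\begin{proof}
As $q\to1$, the left side of \eqref{eq:AD} tends to $10.2$ and the right side to less than $2.71$. Hence $\cQ(\Phi)>0$.

Let $F(x)$ be the entropy, in nats, of a qubit state with determinant $x\leq1/4$. Then $F'(x)=\int_0^\infty(t^2+t+x)^{-1}dt$. So $F'$ is decreasing, $F'\geq2$, and $-F''(x)\leq\int_0^\infty(t+x)^{-2}dt=1/x$. For a mixed input $\rho$, put $\Delta=\det\rho$ and $u=\bra1\rho\ket1$. Then $\det\cA_\lambda(\rho)=\lambda(1-\lambda)u^2+\lambda\Delta$, and the mean value theorem gives
\[
(\ln2)\,I_c(\rho;\Phi)\leq\Delta\,[\,0.098\,F'(x_1)-0.45\,F'(x_2)\,],
\]
where $x_1=0.0099u^2+0.01\Delta$ and $x_2=\frac3{16}u^2+\frac34\Delta$. Since $x_1\leq x_2\leq75x_1$, we have $F'(x_1)\leq F'(x_2)+\ln75\leq3.2F'(x_2)$. The bracket is therefore negative.
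\end{proof}

\subsection{A structure theorem for more capable channels}

A channel is \emph{more capable} if its complement has zero quantum capacity, and \emph{less noisy} if its complement has zero private capacity. Watanabe \cite{Watanabe} proved a single-letter capacity formula for the second class. Under a dimension condition, the two classes coincide.

\begin{theorem}\label{theorem:capable}
Let $\Psi$ be a more capable channel with input dimension $d$ and $d^*_{\out}(\Psi)\leq\max\{d,d^*_{\env}(\Psi)\}$. Then $\Psi$ is less noisy and $\cQ(\Psi)=\cQ^{(1)}(\Psi)$. Every tensor product of such channels is again more capable.
\end{theorem}
\begin{proof}
The complement is admissible, so it is dominated by Theorem~\ref{theorem:main}. Lemma~\ref{lemma:order} gives the first and last claims. For an input $\rho$ to $\Psi^{\otimes n}$ with marginals $\rho_i$, put $\sigma=\rho_1\otimes\dots\otimes\rho_n$. Then
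\[
\sum_iI_c(\rho_i;\Psi)-I_c(\rho;\Psi^{\otimes n})=D\big(\Psi^{\otimes n}(\rho)\|\Psi^{\otimes n}(\sigma)\big)-D\big(\Psi_c^{\otimes n}(\rho)\|\Psi_c^{\otimes n}(\sigma)\big).
\]
This is non-negative because $\Psi_c^{\otimes n}$ is dominated, so $\cQ^{(1)}(\Psi^{\otimes n})\leq n\cQ^{(1)}(\Psi)$.
\end{proof}

\section{Discussion}

In the test \eqref{eq:SD}, one pure input must supply both a kernel at the receiver and an advantage over the environment. Theorem~\ref{theorem:main} separates these two roles. Any coherent kernel will do for the first, and the advantage may come from an unrelated pair of mixed inputs. For admissible channels, the completely less noisy order is then the only obstruction to quantum communication. In particular, by Lemma~\ref{lemma:order}, two admissible channels of zero capacity cannot superactivate each other.

We leave the following questions unanswered.
\begin{itemize}
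\item Does the conclusion of Theorem~\ref{theorem:main} hold for every channel with $d^*_{\env}=\max\{d,d^*_{\out}\}+1$? By Remark~\ref{remark:needed}, it can fail when the environment has one more dimension.
\item What is the best power of $\delta$ in Theorem~\ref{theorem:rate}, and must it depend on $s$ and $a-c$?
\item Is there a description as explicit as Theorem~\ref{theorem:CDUC} when some $A_{jj}$ vanish, or for diagonal unitary covariant channels?
\end{itemize}

\section{Methods}

\subsection{Erasure simulation and the proof of Theorem~\ref{theorem:main}}\label{meth:main}

Shared excitations also underlie the codes of \cite{Jian} and the Gaussian limits of \cite{Gaussianland}. What matters in the first lemma is that $\eta$ does not depend on $L$.

\begin{lemma}\label{lemma:erasure}
If $\Phi$ has a coherent kernel, there is an $\eta\in(0,1]$ with the following property. For every $L$, the channel $\cE_{\eta,L}$ is a limit of channels obtained by composing a tensor power of $\Phi$ with an encoder and a decoder.
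\end{lemma}
\begin{proof}
Let $C=\Phi(\kb\varphi\psi)$ satisfy $K_\psi C\neq0$. Since $K_\psi\Phi(\pr\psi)=0$, we may assume that $\ket\varphi\perp\ket\psi$, and then $\Tr C=0$. By \eqref{eq:kill}, $CK_\psi=0$. So there are unit vectors $\ket u$ in the kernel and $\ket v$ in the range of $\Phi(\pr\psi)$ with $\gamma:=\bra uC\ket v\neq0$. Put $\eta=|\gamma|^2$.

Define a qubit channel $\Gamma$ by encoding $\ket0\mapsto\ket\psi$ and $\ket1\mapsto\ket\varphi$, applying $\Phi$, and then applying
\[
Y\mapsto GYG^\dagger+\Tr[(\iden-G^\dagger G)Y]\,\pr0,\qquad G=\kb0v+\kb1u.
\]
From $\Phi(\pr\psi)\ket u=0$, $C\ket u=0$ and trace preservation, we get
\[
\Gamma(\pr0)=\pr0,\qquad\Gamma(\kb10)=\gamma\kb10.
\]
Put $\mu=\bra1\Gamma(\pr1)\ket1$.

Take $Lm$ qubits, labelled by pairs $\alpha=(j,l)$ with $1\leq j\leq L$ and $1\leq l\leq m$. Let $\ket{e_\alpha}$ be the basis state with a single $1$, in position $\alpha$. For $\alpha\neq\beta$, the channel $\Gamma^{\otimes Lm}$ maps $\kb{e_\alpha}{e_\beta}$ to $\eta\kb{e_\alpha}{e_\beta}$. The image of $\pr{e_\alpha}$, compressed to the span of all the $\ket{e_\beta}$, is $\mu\pr{e_\alpha}$. Hence the isometry $W\ket j=m^{-1/2}\sum_l\ket{e_{(j,l)}}$ satisfies
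\[
W^\dagger\,\Gamma^{\otimes Lm}(WXW^\dagger)\,W=\eta X+\frac{\mu-\eta}{m}\sum_jX_{jj}\pr j\qquad(X\in\M L).
\]
Encode with $W$ and decode with $Y\mapsto W^\dagger YW\oplus\Tr[(\iden-WW^\dagger)Y]$. As $m\to\infty$, the resulting channel tends to $\cE_{\eta,L}$.
\end{proof}

For $\eta=1/2$, the next lemma is due to Hirche \cite{Hirche}. To reach every $\eta>0$, we express the second derivative of the entropy through the distributions of Nussbaum and Szko\l a \cite{NS}. Perturbations built from tensor powers are also used in \cite{Das}, to study superadditivity.

\begin{lemma}\label{lemma:amplify}
If $\Phi$ is not dominated, then for every $\eta\in(0,1]$ there are $n$ and $L$ with $\cP(\cE_{\eta,L}\otimes\Phi^{\otimes n})>0$.
\end{lemma}
\begin{proof}
Entropies in this proof are in nats. By Lemma~\ref{lemma:order}, some positive definite $\rho,\sigma\in\St{rd}$ violate \eqref{eq:dominated}. Call the two relative entropies $D_{\out}>D_{\env}$. Put $t=e^{nD_{\env}}$, and define on $\CC2\otimes(\CC r\otimes\CC d)^{\otimes n}$
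\[
\omega=\frac{\pr0\otimes\rho^{\otimes n}+t\,\pr1\otimes\sigma^{\otimes n}}{1+t},\qquad X=(\kb01+\kb10)\otimes\rho^{\otimes n}.
\]
Then $\omega_\epsilon=\omega+\epsilon X$ is a state for small real $\epsilon$. Send the qubit and the $n$ references together through $\cE_{\eta,L}$, with $L=2r^n$, and send the remaining systems through $\Phi^{\otimes n}$. Tracing out the qubit annihilates $X$, so the erased branches do not depend on $\epsilon$. The coherent information is therefore
\[
I(\epsilon)=\eta\,S\big[(\mathrm{id}_L\otimes\Phi^{\otimes n})(\omega_\epsilon)\big]-(1-\eta)\,S\big[(\mathrm{id}_L\otimes\Phi_c^{\otimes n})(\omega_\epsilon)\big]+\text{const}.
\]

For a positive definite matrix $A$ with eigenvalues $a_i$ and a Hermitian matrix $Y$, written in an eigenbasis of $A$, we have
\begin{equation}\label{eq:hessian}
-\frac{d^2}{d\epsilon^2}S(A+\epsilon Y)\Big|_{\epsilon=0}=\mathcal B_A(Y):=\sum_{i,j}|Y_{ij}|^2\,\frac{\ln a_i-\ln a_j}{a_i-a_j},
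\end{equation}
where the quotient is $1/a_i$ if $a_i=a_j$. Take spectral decompositions
\[
\Phi^{[r]}(\rho)^{\otimes n}=\sum_i\lambda_i\pr{u_i},\qquad\Phi^{[r]}(\sigma)^{\otimes n}=\sum_j\mu_j\pr{v_j}
\]
in product bases. The receiver's image of $X$ has matrix element $\lambda_i\langle u_i|v_j\rangle$ between $\ket0\ket{u_i}$ and $\ket1\ket{v_j}$, and its diagonal blocks vanish. For the receiver, \eqref{eq:hessian} thus equals
\[
2(1+t)\sum_{i,j}\lambda_i|\langle u_i|v_j\rangle|^2\,f\Big(\ln\frac{\lambda_i}{t\mu_j}\Big),\qquad f(x)=\frac{x}{1-e^{-x}},\quad f(0)=1.
\]
The weights $\lambda_i|\langle u_i|v_j\rangle|^2$ form a product probability distribution. Under it, $Z_{\out}=\ln(\lambda_i/\mu_j)$ is a sum of $n$ independent copies of a bounded variable with mean $D_{\out}$. Define $Z_{\env}$ in the same way from $\Phi_c$. Then
\[
-\frac{I''(0)}{2(1+t)}=\eta\,\EE f(Z_{\out}-nD_{\env})-(1-\eta)\,\EE f(Z_{\env}-nD_{\env}).
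\]
We have $f(x)=x+f(-x)$, and $0<f(x)\leq1$ for $x\leq0$. Hence $x\leq f(x)\leq1+|x|$ for all $x$. The variable $Z_{\env}-nD_{\env}$ has mean zero and variance $nv$, with $v$ independent of $n$. So
\[
-\frac{I''(0)}{2(1+t)}\geq\eta\,n\,(D_{\out}-D_{\env})-1-\sqrt{nv}.
\]
Fix $n$ so large that the right side is positive. Then $I(0)>\frac12I(\epsilon)+\frac12I(-\epsilon)$ for small $\epsilon\neq0$. By \eqref{eq:holevo}, the two inputs $\omega_{\pm\epsilon}$ have $\chi_{\out}>\chi_{\env}$, so the private capacity is positive.
\end{proof}

The idea of sending the purification of a private code through an erasure channel is due to Smith and Yard \cite{SY}. Versions with large erasure probabilities appear in \cite{BOS,Cubitt15}.

\begin{lemma}\label{lemma:shield}
If $\cP(\Psi)>0$, then for every $\eta\in(0,1]$ there are $m$ and $L'$ with $\cQ^{(1)}(\cE_{\eta,L'}\otimes\Psi^{\otimes m})>0$.
\end{lemma}
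\begin{proof}
Choose two inputs to $\Psi^{\otimes m}$ that satisfy \eqref{eq:privatebit} with $\epsilon=\eta/4$. Purify both on a system $\CC{L'}$, and send that system through $\cE_{\eta,L'}$. The receiver's Holevo information is still at least $1-\epsilon$. The environment gets the purifying system only in a flagged branch of probability $1-\eta$, so its Holevo information is at most $\eta\epsilon+1-\eta$. The two inputs are now pure. By \eqref{eq:holevo}, their average has coherent information at least $\eta-2\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
For every channel, $\cQ>0$ implies $\cP>0$, and by Lemma~\ref{lemma:order} this implies that the channel is not dominated.

Conversely, let $\Phi$ be admissible and not dominated. Then $\Phi$ is not entanglement-breaking. By Proposition~\ref{prop:dim}(i), in either case of the definition some tensor power of $\Phi$ has a coherent kernel. Apply Lemma~\ref{lemma:erasure} to this power and fix the resulting $\eta$. Lemmas~\ref{lemma:amplify} and~\ref{lemma:shield} give finite $n,L,m,L'$ and an input with positive coherent information for
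\[
\Theta=\cE_{\eta,L'}\otimes\big(\cE_{\eta,L}\otimes\Phi^{\otimes n}\big)^{\otimes m}.
\]
With the input state and the input and output dimensions fixed, the coherent information is continuous in the channel. It therefore stays positive when the $m+1$ erasure channels are replaced by sufficiently accurate simulations from Lemma~\ref{lemma:erasure}. The resulting channel $\Theta'$ is some $\Phi^{\otimes N}$ composed with an encoder and a decoder. Hence $N\cQ(\Phi)\geq\cQ(\Theta')\geq\cQ^{(1)}(\Theta')>0$.
\end{proof}

\subsection{Matrix subspaces and the proof of Proposition~\ref{prop:dim}}\label{meth:dim}

The proof of (i) combines the maximal rank argument of Flanders \cite{Flanders} with a reduction to commuting normal matrices. That reduction is familiar from work on the separability and distillability of low rank states \cite{HLVC,CD}.

Let $A_1,\dots,A_k$ be Kraus operators of a completely positive map $\Phi$. Let $M(x)$ be the matrix with columns $A_1x,\dots,A_kx$, so that $\Phi(yx^\dagger)=M(y)M(x)^\dagger$. The absence of a coherent kernel means that
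\begin{equation}\label{eq:N}
u^\dagger M(x)=0\quad\Longrightarrow\quad u^\dagger M(y)M(x)^\dagger=0\ \text{ for all }y.
\end{equation}
Equivalently,
\begin{equation}\label{eq:Nsym}
u^\dagger A_ix=0\ \text{ for all }i\quad\Longrightarrow\quad\sum_iA_i^\dagger u\otimes A_ix=0.
\end{equation}
This property is unchanged if all the $A_i$ are multiplied, on the left or on the right, by one invertible matrix. It is also unchanged if each $A_i$ is replaced by $A_i^\dagger$.

\begin{proof}[Proof of (i)]
Take the minimal output space and $k=d^*_{\env}$, and assume \eqref{eq:N}. We show that $\Phi$ is entanglement-breaking.

\smallskip\noindent\textbf{Case 1.} $k\leq d^*_{\out}$.
Choose $x$ so that $M(x)$ has maximal rank, and suppose that $u^\dagger M(x)=0$. For every $y$, the row vector $u^\dagger M(y)$ vanishes on $\ker M(x)$, since otherwise $M(x)+\epsilon M(y)$ would have larger rank for small $\epsilon\neq0$. By \eqref{eq:N}, it also vanishes on the range of $M(x)^\dagger$. So $u^\dagger M(y)=0$ for all $y$, and minimality of the output gives $u=0$. Thus $M(x)$ is surjective. As $k\leq d^*_{\out}$, it is invertible.

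The matrices $N(y)=M(x)^{-1}M(y)$ also satisfy \eqref{eq:N}, and $N(x)=\iden$. Suppose that $u^\dagger N(y)=\lambda u^\dagger$. Then $u^\dagger N(y-\lambda x)=0$, so \eqref{eq:N} gives $u^\dagger N(x)N(y-\lambda x)^\dagger=0$. This says that $N(y)u=\lambda u$. Every eigenvector of $N(y)^\dagger$ is therefore an eigenvector of $N(y)$. Splitting off such vectors one at a time shows that $N(y)$ is normal.

Since $N(y)+zN(y')$ is normal for all $z\in\mathbb C$, the matrix $N(y)$ commutes with $N(y')^\dagger$. It then commutes with $N(y')$, which is a polynomial in $N(y')^\dagger$. So there are an orthonormal basis $w_i$ and linear functionals $\ell_i$ with $N(y)=\sum_i\ell_i(y)w_iw_i^\dagger$. Hence
\[
\Phi(yy^\dagger)=\sum_i|\ell_i(y)|^2\,M(x)w_iw_i^\dagger M(x)^\dagger .
\]
Thus $\Phi$ has Kraus operators of rank one and is entanglement-breaking.

\smallskip\noindent\textbf{Case 2.} $k\leq d$.
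Case 1 did not use trace preservation. Apply it to $\Phi^*$, which has the $k$ Kraus operators $A_i^\dagger$ and minimal output dimension $d$. It follows that $\Phi^*$, and hence $\Phi$, has Kraus operators of rank one.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $k=d_{\env}$. A Haar isometry has Kraus operators $G_i(\sum_jG_j^\dagger G_j)^{-1/2}$, where $G_1,\dots,G_k$ are independent complex Gaussian matrices. Almost surely $d^*_{\out}=\min\{d_{\out},dk\}$, so the dimension condition for admissibility holds if $k\leq\max\{d,d_{\out}\}$.

Assume now that $k>\max\{d,d_{\out}\}$. It suffices to show that the semialgebraic set $\mathcal Z$ of tuples $G=(G_i)$ satisfying \eqref{eq:Nsym} has measure zero. For almost every $G$, neither the $G_i$ nor the $G_i^\dagger$ have a common null vector. Fix such a $G$. The equations $u^\dagger G_ix=0$ are $k$ hyperplane conditions on the Segre variety of product vectors $\bar u\otimes x$. This projective variety has dimension $d+d_{\out}-2\geq k$, so there is a solution with $u,x\neq0$.

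For $g\in\M k$, put $G^g_i=\sum_jg_{ij}G_j$. The same pair satisfies $u^\dagger G^g_ix=0$, and
\[
\sum_i(G^g_i)^\dagger u\otimes G^g_ix=\sum_{j,l}(g^\dagger g)_{jl}\;G_j^\dagger u\otimes G_lx.
\]
Some vector $G_j^\dagger u\otimes G_lx$ is non-zero, and the matrices $g^\dagger g$ span $\M k$. So the right side is a non-zero polynomial in the real and imaginary parts of $g$, and $G^g\notin\mathcal Z$ for almost every $g$. By Fubini's theorem, there is an invertible $g$ such that $G^g\notin\mathcal Z$ for almost every $G$. The map $G\mapsto G^g$ is linear and invertible, so $\mathcal Z$ has measure zero.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:rate}}\label{meth:rate}

Replacing $\Phi$, $\ket\psi$ and $\ket\varphi$ by their $k$-th tensor powers raises each of $a,b,c,s$ to the $k$-th power. It is therefore enough to prove \eqref{eq:rate} for $k=1$, and we may assume that $g:=a-b-c>0$. We omit the subscript $\psi$ on the projections. Put
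\[
\ket\zeta=\ket\psi^{\otimes m},\qquad\ket\xi=\frac1{\sqrt m}\sum_{j=1}^m\ket\psi^{\otimes(j-1)}\ket\varphi\ket\psi^{\otimes(m-j)},
\]
and feed $\Phi^{\otimes2m}$ with $\ket\xi\ket\zeta$ or $\ket\zeta\ket\xi$, each with probability $1/2$.

The receiver can measure the projection $R^{\otimes m}$ on each half. The input $\ket\zeta$ always passes this test. Since $\Phi^*(R)\ket\psi=\ket\psi$ and $\ket\varphi\perp\ket\psi$, the input $\ket\xi$ passes with probability $b$. The result is a binary erasure channel, so $\chi_{\out}\geq1-b$.

For the environment, put $\alpha=\Phi_c(\pr\psi)$, $\beta=\Phi_c^{\otimes m}(\pr\xi)$ and $\tau=\Tr_{\out}[(K\otimes\iden)V\pr\varphi V^\dagger]$. Then $\tau\geq0$, $\Tr\tau\leq1$ and $\Tr(R^c\tau)=a-c$. For a matrix $Y$ on one environment, write
\[
\widetilde Y=\frac1m\sum_{j=1}^m\alpha^{\otimes(j-1)}\otimes Y\otimes\alpha^{\otimes(m-j)}.
\]
The $m$ output projections $R^{\otimes(j-1)}\otimes K\otimes R^{\otimes(m-j)}$ are mutually orthogonal. By \eqref{eq:kill}, the $j$-th one annihilates all terms of $V^{\otimes m}\ket\xi$ except the $j$-th. Keeping only these projections in the partial trace gives $\beta\geq\widetilde\tau$. Now write
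\[
\tau=(a-c)\alpha+K^c\tau K^c+Z+Z^\dagger,\qquad Z=K^c\tau R^c+\tfrac12\big(R^c\tau R^c-(a-c)\alpha\big).
\]
Here $Z=ZR^c$ and $\Tr Z=0$. Also $\|Z\|_2\leq1$, because $2\|K^c\tau R^c\|_2^2+\|R^c\tau R^c\|_2^2\leq1$ and $\|R^c\tau R^c-(a-c)\alpha\|_2^2\leq\|R^c\tau R^c\|_2^2+1$. Take inverses on the support. Since $\Tr Z=0$, the $m$ terms of $\widetilde Z(\alpha^{-1/2})^{\otimes m}$ are orthogonal in the Hilbert--Schmidt inner product. The Cauchy--Schwarz inequality then gives
\[
\|\widetilde Z\|_1\leq\|\widetilde Z(\alpha^{-1/2})^{\otimes m}\|_2=m^{-1/2}\|Z\alpha^{-1/2}\|_2\leq(ms)^{-1/2}=:\epsilon .
\]
Thus $\beta\geq(a-c)\alpha^{\otimes m}+H$, where $H=\widetilde Z+\widetilde Z^\dagger$ is Hermitian and traceless with $\|H\|_1\leq2\epsilon$. For every $0\leq T\leq\iden$, it follows that
\[
\Tr\big[T(\beta\otimes\alpha^{\otimes m})\big]+\Tr\big[(\iden-T)(\alpha^{\otimes m}\otimes\beta)\big]\geq a-c-2\epsilon .
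\]
So the environment's two states have trace distance at most $1-(a-c)+2\epsilon$. The Holevo information of two equally likely states, in bits, is at most their trace distance $\frac12\|\rho_0-\rho_1\|_1$ \cite{Audenaert}. By \eqref{eq:holevo}, we obtain $\cQ^{(1)}(\Phi^{\otimes2m})\geq g-2\epsilon$.

Choose $m=\lceil16/(sg^2)\rceil\leq17/(sg^2)$. Then $2\epsilon\leq g/2$, and $\cQ(\Phi)\geq g/(4m)\geq sg^3/68$. This proves \eqref{eq:rate}.

For the value of $k$ in \eqref{eq:rate2}, we have $(c/a)^k\leq(1-(a-c))^k\leq\delta/2$ and $(b/a)^k\leq1-\delta$. Hence $a^k-b^k-c^k\geq a^k\delta/2$, and \eqref{eq:rate2} follows. \qed

\subsection{Completion of the proof of Theorem~\ref{theorem:AD}}\label{meth:AD}

Assume that \eqref{eq:AD} fails for every $q\in(0,1)$. Following the method of Zhu and Wang \cite{ZW}, we match each operator at the receiver by one at the environment with the same mean and no larger second moments.

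We use a theorem of Ameur \cite{Ameur} in the following form. Let $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_0',\|\cdot\|_1'$ be Hilbert norms on $\CC N$, and let $x,y\in\CC N$ satisfy
\[
\min_{y_0+y_1=y}\big[(\|y_0\|_0')^2+t(\|y_1\|_1')^2\big]\leq\min_{x_0+x_1=x}\big[\|x_0\|_0^2+t\|x_1\|_1^2\big]\qquad\text{for all }t>0.
\]
Then some linear map $T$ satisfies $Tx=y$ and $\|Tz\|_i'\leq\|z\|_i$ for all $z$ and $i=0,1$.

Put $w=\lambda/(1-\lambda)$. Take $x=y=1$, the constant function of the flag, and take the four squared norms to be $\EE|z|^2$, $\EE\,w^{-1}|z|^2$, $\EE|z|^2$ and $\EE\,w|z|^2$. The hypothesis of Ameur's theorem becomes
\[
\EE\,\frac{tw}{1+tw}\leq\EE\,\frac{t}{w+t}.
\]
For $t=1-q\in(0,1)$, this is the failure of \eqref{eq:AD}. Subtracting both sides from $1$ gives the inequality at $1/t$, and the case $t=1$ follows by continuity. So there is a matrix $T$ with
\begin{equation}\label{eq:T}
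T1=1,\qquad\EE|Tz|^2\leq\EE|z|^2,\qquad\EE\,w|Tz|^2\leq\EE\,w^{-1}|z|^2 .
\end{equation}
Its entrywise real part has the same properties, so we take $T$ real. A vector fixed by a contraction is fixed by its adjoint, so $\EE\,Tz=\EE\,z$. These relations also hold for vector-valued $z$.

Let $Y=\bigoplus_iY^i$ with $Y^i\in\M r\otimes\M2$. In terms of its blocks $Y_{jl}$ with respect to the qubit, define the $\M r$-valued functions of the flag
\[
A=Y_{00},\qquad B=\sqrt\lambda\,Y_{01},\qquad C=\sqrt\lambda\,Y_{10},\qquad F=\lambda(Y_{11}-Y_{00}).
\]
For $x=x_0\otimes\ket0+x_1\otimes\ket1$, put $h=Cx_0+Fx_1$. Inserting the Kraus operators gives
\begin{align*}
(\Phi^{[r]})^*(Y)&=\EE\begin{pmatrix}A&B\\C&A+F\end{pmatrix},\\
x^\dagger(\Phi^{[r]})^*(Y^\dagger Y)\,x&=\EE\Big[\|Ax_0+Bx_1\|^2+\|Ax_1+h\|^2+w^{-1}\big(\|h\|^2+\|Cx_1\|^2\big)\Big].
\end{align*}
The same formulas hold for $\Phi_c$, with $1-\lambda$ in place of $\lambda$ and $w$ in place of $w^{-1}$. Let $Y'$ be the environment operator whose four functions are $TA,TB,TC,TF$. By \eqref{eq:T},
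\[
(\Phi_c^{[r]})^*(Y')=(\Phi^{[r]})^*(Y),\qquad(\Phi_c^{[r]})^*(Y'^\dagger Y')\leq(\Phi^{[r]})^*(Y^\dagger Y).
\]
Since $T$ is real, $(Y^\dagger)'=Y'^\dagger$. So the inequality also holds with $Y'Y'^\dagger$ and $YY^\dagger$.

The quadratic form in \eqref{eq:hessian} can be written as
\[
\mathcal B_\omega(X)=\int_0^\infty\max_Y\Big\{2\operatorname{Re}\Tr(Y^\dagger X)-\Tr(\omega YY^\dagger)-t\Tr(\omega Y^\dagger Y)\Big\}\frac{dt}{1+t},
\]
because the maximum equals $\sum_{i,j}|X_{ij}|^2/(a_i+ta_j)$, where the $a_i$ are the eigenvalues of $\omega$. For block diagonal $\omega$ and $X$, the maximum is attained at a block diagonal $Y$. Replacing $Y$ by $Y'$ therefore shows that
\[
\mathcal B_{\Phi^{[r]}(\omega)}\big(\Phi^{[r]}(X)\big)\leq\mathcal B_{\Phi_c^{[r]}(\omega)}\big(\Phi_c^{[r]}(X)\big)
\]
for every input $\omega>0$ and every Hermitian $X$. For positive definite states, Taylor's formula gives $(\ln2)\,D(\rho\|\sigma)=\int_0^1(1-u)\,\mathcal B_{\sigma+u(\rho-\sigma)}(\rho-\sigma)\,du$. Hence \eqref{eq:dominated} holds for positive definite inputs. By Lemma~\ref{lemma:order}, $\Phi$ is dominated and $\cQ(\Phi)=0$. \qed

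\end{document}
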